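# A SHORT PROOF OF CONVERGENCE FOR FEDERATED AGENT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FEDAGENT trains a language-model agent by averaging policy-gradient updates from randomly sampled clients. Its convergence theorem bounds the expected optimality gap by an $O(1/T)$ term plus a noise floor, and the original proof uses three lemmas on client sampling, local noise and local drift. We prove the theorem, exactly as stated, with **one gradient step and one supremum**. The argument shows that the hypotheses force the global objective to be constant. We therefore give a second short proof, independent of the first, that also covers nonconstant objectives. It needs the gradient bound and the Polyak–Łojasiewicz inequality only in expectation along the run. It also removes the heterogeneity assumption and the corresponding term, and halves the drift term.

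## 1 INTRODUCTION

Federated training lets many clients improve a shared agent while their tasks and trajectories stay local. The paper *Federated Agent Reinforcement Learning* (Anonymous, 2026), which we call the source paper, studies such a scheme under the name **FEDAGENT**. Its main theorem guarantees convergence to a neighborhood of the optimum under five assumptions: smoothness, bounded gradients, bounded variance, the Polyak–Łojasiewicz (PL) condition, and bounded client heterogeneity.

The original proof splits the error of the server update into three parts. It bounds them with a finite-population variance formula, an independence argument, and a weighted Cauchy–Schwarz inequality for sums of mean-value operators. It then recombines them with Young's inequality and solves a recursion. This raises the question: ***how much of that argument does the theorem need?***

Very little of it is needed. Bounded gradients and the PL condition make the optimality gap a bounded function on $\mathbb R^d$. Smoothness and the PL condition imply that a step *against* the gradient multiplies the gap by at least $1+\mu/L$. The supremum of the gap must therefore be zero.

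This proves the theorem, and it also shows that the hypotheses, read literally, leave nothing to optimize. The conflict between these hypotheses is known in optimization (Section 4). To obtain a guarantee with content, we impose two of them only along the run, and we show that the bound still has a short proof.

Our contributions are the following:

- We prove the FEDAGENT convergence theorem (**Theorem 1**) in a few lines, with its original hypotheses and constants.
- We prove a sharper bound under weaker hypotheses that nonconstant objectives can satisfy (**Theorem 2**). The proof consists of one variance estimate, one bias estimate and a telescoping sum. It yields Theorem 1 a second time, without using the constancy of the objective.

Both proofs are self-contained and invoke no lemma of the source paper.

## 2 FEDAGENT: SETTING AND NOTATION

**Local and global objectives.** Client $k\in[K]=\{0,\dots,K-1\}$ has a differentiable objective $J_k:\mathbb R^d\to\mathbb R$, the expected return of the policy in its environment. The goal is to maximize $J=\frac1K\sum_k J_k$. We write $J^\star=\sup J$.

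**Local training and aggregation.** Fix an initial point $\theta_0$ and integers $T,\tau\ge1$ and $1\le M\le K$. In round $t=0,\dots,T-1$, the server draws a uniformly random $M$-element subset $S_t\subseteq[K]$. The updates are

$$
\theta_{k,t,0}=\theta_t,\qquad
\theta_{k,t,i+1}=\theta_{k,t,i}+\eta\,g_{k,t,i}\quad(0\le i<\tau),\qquad
\theta_{t+1}=\frac1M\sum_{k\in S_t}\theta_{k,t,\tau},
\tag{1}
$$

where $g_{k,t,i}$ is a mini-batch gradient. As in Li et al. (2020), we define the local iterates for every client and let the server discard those outside $S_t$. This does not change the sequence $(\theta_t)$. The point $\tilde\theta$ is $\theta_t$ for an independent, uniformly random $t\in\{0,\dots,T-1\}$.

**Randomness.** We use the stochastic model of the source paper (its Appendix C.2). Given the past, $g_{k,t,i}$ has mean $\nabla J_k(\theta_{k,t,i})$. Given the history before round $t$, the set $S_t$ and the $K$ local runs are mutually independent. We write $\mathbb E_t$ for expectation conditional on that history.

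## 3 THEORETICAL ANALYSIS ON CONVERGENCE

The first statement is Theorem 1 of the source paper. Assumptions 1–5 and all proofs are in Appendix A.

**Theorem 1** (Convergence of FEDAGENT). *Let Assumptions 1–5 hold, and run (1) with $\eta=\frac1{L\tau}$. Then*

$$
\mathbb E\big[J(\theta^\star)-J(\tilde\theta)\big]\le\frac{L}{\mu T}\big(J(\theta^\star)-J(\theta_0)\big)+\frac1{2\mu}\left[\frac{G^2+\sigma^2}{M}+\frac{2(K-M)}{M(K-1)}\zeta^2+\frac{(\tau-1)^2}{2\tau^2}(G^2+\sigma^2)\right].
\tag{2}
$$

When $K=1$, the coefficient of $\zeta^2$ is read as zero.

**Theorem 2** (Convergence under hypotheses along the run). *Let Assumption 1 hold, let $J^\star<\infty$, and run (1) with $\eta=\frac1{L\tau}$. Suppose there are constants $V<\infty$ and $\mu>0$ such that, for all $k\in[K]$, $t<T$ and $i<\tau$,*

$$
\mathbb E\|g_{k,t,i}\|^2\le V,\qquad
2\mu\,\mathbb E\big[J^\star-J(\theta_t)\big]\le\mathbb E\|\nabla J(\theta_t)\|^2 .
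\tag{3}
$$

*Then*

$$
\mathbb E\big[J^\star-J(\tilde\theta)\big]\le\frac{L}{\mu T}\big(J^\star-J(\theta_0)\big)+\frac{V}{2\mu}\left[\frac1M+\frac{(\tau-1)^2}{4\tau^2}\right].
\tag{4}
$$

**Remark.** The two theorems are related as follows.

1. **Theorem 2 implies Theorem 1.** Unbiasedness and Assumptions 2–3 give the first condition in (3) with $V=G^2+\sigma^2$. Assumption 4 gives the second. The right side of (4) is then at most that of (2), term by term.

2. **No separate heterogeneity term is needed.** The term $V/M$ covers mini-batch noise and client sampling together. Differences between clients enter the noise floor through the second-moment bound $V$.

3. **The hypotheses of Theorem 1 force $J$ to be constant.** The argument uses Assumption 2 only to see that $J$ is bounded. With bounded rewards and a finite horizon, $J$ is bounded anyway, so deleting Assumption 2 would not help. For this reason, (3) relaxes the PL condition as well.

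4. **Theorem 2 covers nonconstant objectives.** Take $J_k(\theta)=-\frac12\|\theta-a_k\|^2$, so that $L=\mu=1$. Let the stochastic gradient at $\theta$ be $z-\theta$, where $z$ is a fresh sample with mean $a_k$ and $\|z\|\le R$. Every update in (1) is then a convex combination. If $\|\theta_0\|\le R$, all iterates have norm at most $R$, and (3) holds with $V=4R^2$ for every $T$. We make no claim that (3) holds with useful constants for any particular language model.

## 4 RELATED WORK

**Federated convergence proofs.** Scheme (1) is federated averaging (McMahan et al., 2017). The only earlier proof of (2) that we know is the source paper's, which adapts Theorem 4.1 of Fan et al. (2025). Our proof of Theorem 2 uses standard ingredients. Li et al. (2020) let unselected clients run virtually and control client sampling through a second-moment bound. Ajalloeian & Stich (2020) analyze biased stochastic gradients under the PL condition, building on Polyak (1963) and Karimi et al. (2016). Our Step C is this standard argument, which the source paper also uses. Our Step B reaches the constant of the source paper's drift lemma by the triangle inequality. The main saving comes from centering the server update at its mean over *both* sources of randomness. This makes the finite-population formula and Young's inequality unnecessary, and it accounts for the sharper bound.

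**Bounded gradients and the PL condition.** Nguyen et al. (2018) show that globally bounded stochastic gradients contradict strong convexity. Karimi et al. (2026, Section 3) point out the same conflict for the PL condition. The closest argument to our first proof is Theorem 2.1 of Masiha et al. (2026). It states that a function $f$ on $\mathbb R^d$, bounded below and with Lipschitz gradient, is constant if $f-\inf f\le c\|\nabla f\|^\alpha$ everywhere for some $c>0$ and $\alpha\in[1,2)$. The case $\alpha=1$ also implies that $J$ is constant here, so we do not claim that fact as new. Their proof follows the gradient flow in the direction that increases the gap and integrates a differential inequality. Ours moves in the same direction, but takes a single step and needs no differential equation.

## 5 CONCLUSION

The convergence theorem for FEDAGENT follows from one gradient step and one supremum, because its global hypotheses make the objective constant. When the gradient bound and the PL condition are imposed only along the run, a short bias–variance argument proves a stronger bound that applies to nonconstant objectives and needs no heterogeneity assumption.

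## A PROOF OF THE CONVERGENCE

The source paper imposes the following conditions for all $\theta,\theta'\in\mathbb R^d$ and all $k\in[K]$, with $L,\mu>0$.

**Assumption 1** (Smoothness). $\|\nabla J_k(\theta)-\nabla J_k(\theta')\|\le L\|\theta-\theta'\|$.

**Assumption 2** (Bounded gradients). $\|\nabla J_k(\theta)\|\le G$.

**Assumption 3** (Bounded variance). A mini-batch gradient $g$ of $J_k$ at $\theta$ satisfies $\mathbb E\|g-\nabla J_k(\theta)\|^2\le\sigma^2$.

**Assumption 4** (PL condition). $J$ has a maximizer $\theta^\star$, and $2\mu\big(J(\theta^\star)-J(\theta)\big)\le\|\nabla J(\theta)\|^2$.

**Assumption 5** (Bounded heterogeneity). $\frac1K\sum_k\|\nabla J_k(\theta)-\nabla J(\theta)\|^2\le\zeta^2$.

**Remark.** By Assumption 1, $\nabla J$ is $L$-Lipschitz. Hence, for all $\theta,h\in\mathbb R^d$,

$$
\big|J(\theta+h)-J(\theta)-\langle\nabla J(\theta),h\rangle\big|
=\left|\int_0^1\langle\nabla J(\theta+uh)-\nabla J(\theta),h\rangle\,du\right|
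\le\frac L2\|h\|^2 .
\tag{5}
$$

### A.1 PROOF OF THEOREM 1

*Proof.* Let $f=J(\theta^\star)-J\ge0$ and $s=\sup f$. Assumptions 2 and 4 give $s\le G^2/(2\mu)<\infty$. For every $\theta$, inequality (5) with $h=-\nabla J(\theta)/L$, followed by Assumption 4, gives

$$
s\;\ge\;f\Big(\theta-\tfrac1L\nabla J(\theta)\Big)\;\ge\;f(\theta)+\frac1{2L}\|\nabla J(\theta)\|^2\;\ge\;\Big(1+\frac\mu L\Big)f(\theta).
$$

Taking the supremum over $\theta$ yields $s\ge(1+\mu/L)s$, so $s=0$. Thus the left side of (2) is zero, and its right side is nonnegative. $\square$

### A.2 PROOF OF THEOREM 2

*Proof.* By (1), (3) and (5), all expectations below are finite. Fix a round $t$ and set

$$
v_k=\frac1\tau\sum_{i=0}^{\tau-1}g_{k,t,i},\qquad
\bar g=\frac1M\sum_{k\in S_t}v_k,\qquad
m=\mathbb E_t\bar g=\frac1K\sum_k\mathbb E_tv_k .
$$

Then $\theta_{t+1}=\theta_t+\bar g/L$. By (3) and convexity, $\mathbb E\|v_k\|^2\le V$.

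**A. Variance.** A given client lies in $S_t$ with probability $M/K$. Two given distinct clients both lie in $S_t$ with probability $p=\frac{M(M-1)}{K(K-1)}\le\frac{M^2}{K^2}$; take $p=0$ if $K=1$. Expanding the square and using independence,

$$
M^2\,\mathbb E_t\|\bar g\|^2=\frac MK\sum_k\mathbb E_t\|v_k\|^2+p\sum_{k\ne l}\langle\mathbb E_tv_k,\mathbb E_tv_l\rangle .
$$

Adding the nonnegative terms $k=l$ to the last sum turns it into $K^2\|m\|^2$, so the last term is at most $M^2\|m\|^2$. Therefore

$$
\mathbb E\|\bar g-m\|^2=\mathbb E\|\bar g\|^2-\mathbb E\|m\|^2\le\frac VM .
\tag{6}
$$

**B. Bias.** Write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. This is a norm, and by Jensen's inequality $\mathbb E_t$ does not increase it. By unbiasedness,

$$
m-\nabla J(\theta_t)=\frac1{K\tau}\sum_k\sum_{i=0}^{\tau-1}\mathbb E_t\big[\nabla J_k(\theta_{k,t,i})-\nabla J_k(\theta_t)\big].
$$

The displacement $\theta_{k,t,i}-\theta_t$ is a sum of $i$ steps, each of rms norm at most $\eta\sqrt V$. Assumption 1 and the triangle inequality now give

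$$
\|m-\nabla J(\theta_t)\|_{\rm rms}\le\frac1\tau\sum_{i=0}^{\tau-1}L\,i\,\eta\sqrt V=\frac{\tau-1}{2\tau}\sqrt V .
\tag{7}
$$

**C. Telescoping.** The vector $\bar g-m$ has conditional mean zero, and $m-\nabla J(\theta_t)$ is determined by the history. Their mean squares therefore add, and (6) and (7) give

$$
\mathbb E\|\bar g-\nabla J(\theta_t)\|^2\le B:=V\left[\frac1M+\frac{(\tau-1)^2}{4\tau^2}\right].
$$

By (5) with $h=\bar g/L$,

$$
2L\big(J(\theta_{t+1})-J(\theta_t)\big)\ge2\langle\nabla J(\theta_t),\bar g\rangle-\|\bar g\|^2=\|\nabla J(\theta_t)\|^2-\|\bar g-\nabla J(\theta_t)\|^2 .
$$

Put $\delta_t=\mathbb E[J^\star-J(\theta_t)]\ge0$. Taking expectations and using (3), we get $2\mu\delta_t\le2L(\delta_t-\delta_{t+1})+B$. Averaging over $t=0,\dots,T-1$ gives

$$
\mathbb E\big[J^\star-J(\tilde\theta)\big]=\frac1T\sum_{t=0}^{T-1}\delta_t\le\frac{L}{\mu T}\,\delta_0+\frac B{2\mu},
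$$

which is (4). $\square$
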